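\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\riskinv}{\mathsf{R}_{\mathrm{INV}}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\cell}{cell}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\vol}{vol}
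\DeclareMathOperator{\bx}{Box}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Inverse Risk in High-Dimensional Invertible Regression:\\ A Reduction from Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational cost of estimating the inverse of a regression function that is a bi-Lipschitz bijection of $[-1,1]^d$. The design is uniform, the Lipschitz constants and the noise level are fixed, and $d$ grows. For any fixed accuracy per coordinate, the function can be estimated in polynomial time, and its inverse, evaluated at typical responses, can be estimated from polynomially many observations. Our main result is an unconditional reduction showing that computing the inverse is at least as hard as a broad class of Bayesian inference problems. Consider any model with $k$ uniform signal bits and $O(k)$ conditionally independent discrete observations whose probabilities are bounded below and Lipschitz in the signal. We construct a bi-Lipschitz bijection in dimension $O(k)$, made of two coupling layers, such that any circuit that inverts it better than the zero estimator by a fixed margin yields a posterior sampler for the model. The sampler is accurate in total variation and uses $2^{\eps k}$ evaluations of the circuit and of the likelihood; the bi-Lipschitz constant depends on $\eps$ and on the margin, but not on $k$. Consequently, if there exist local one-way functions of linear output length that are exponentially hard for circuits, then for a large enough fixed Lipschitz constant the inverse requires circuits of size $2^{\Theta(d)}$, however much data and training time are available.
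\end{abstract}

\section{Introduction}

\subsection{Background}

An invertible function is usually fitted because its inverse is needed. In calibration, the inverse recovers a covariate from a response. In normalizing flows, it recovers a latent variable from an observation. Architectures such as coupling flows \citep{dinh} and invertible residual networks \citep{behrmann} are designed so that both directions can be evaluated cheaply. A basic question is what one pays for requiring an estimator to deliver the inverse as well as the function.

\citet{okuno} formulated this as a minimax problem for bi-Lipschitz bijections of a square. They introduced a risk that charges errors in both directions, and showed that its minimax rate is the usual rate of Lipschitz regression, up to logarithmic factors. In the plane, therefore, the inverse costs essentially nothing extra. They left higher dimensions open.

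For general dimension, much of the existing theory concerns expressive power. \citet{teshima} prove universality of coupling flows, \citet{jin} give approximation rates for bi-Lipschitz maps, and \citet{koehler} and \citet{iske} study the roles of depth and conditioning. These results do not say whether the inverse of a well-conditioned map can be much more complex than the map itself when the dimension is large. In the related setting of transport maps, \citet{bala} obtains statistical separations between estimation tasks and asks for computational ones.

Inversion is known to be hard for maps that are not well conditioned. \citet{hpv} and \citet{rubinstein} prove exponential query lower bounds for Lipschitz fixed-point equations, \citet{lei} prove worst-case hardness for inverting generative networks, and \citet{gupta} prove cryptographic hardness of posterior sampling with diffusion priors. The closest work to ours is \citet{pareek}. They show, under a cryptographic assumption, that a non-invertible generator may need an exponentially larger encoder, whereas a smooth and strongly invertible generator has a small encoder. This suggests that a two-sided Lipschitz bound might remove the difficulty. We show that, without further regularity, it does not.

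\subsection{Problem Setting}

Let $I:=[-1,1]$. For $L\ge1$, let $\F_d(L)$ be the set of bijections $f:I^d\to I^d$ satisfying
\[
L^{-1}\|x-x'\|\le\|f(x)-f(x')\|\le L\|x-x'\|\qquad(x,x'\in I^d)
\]
in the Euclidean norm. We observe $n$ independent pairs
\begin{equation}\label{eq:model}
Y_i=f(X_i)+\varepsilon_i,\qquad X_i\sim\mathrm{Unif}(I^d),\quad \varepsilon_i\sim N(0,\sigma^2\mathrm{Id}),
\end{equation}
where $f\in\F_d(L)$ and the noise is independent of the design. This is the model of \citet{okuno}, with uniform design and general dimension. We keep $L$ and $\sigma$ fixed and let $d$ grow.

\subsection{Analysis Framework with Inverse Risk}

We measure errors per coordinate, using $|x|_d:=\|x\|/\sqrt d$. Let $X\sim\mathrm{Unif}(I^d)$ be independent of the data.

\textbf{(i) Forward and inverse risks}: for maps $\bar f:I^d\to\R^d$ and $h:I^d\to I^d$, we set
\[
\risk(\bar f,f):=\E|\bar f(X)-f(X)|_d^2,\qquad \riskinv(h,f):=\E|h(f(X))-X|_d^2 .
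\]
For estimators, the expectation includes the data. The constant map $h=0$ has inverse risk $1/3$.

The inverse risk is the squared $L^2$ distance between $h$ and $f^{-1}$ under the law of $f(X)$. \citet{okuno} integrate this error against the design distribution instead. The two choices agree up to a factor $L^d$, so they are equivalent in fixed dimension. In high dimension, ours avoids an obstruction that comes only from extrapolation (Remark~\ref{rem:extrapolation}).

\textbf{(ii) Size of an estimator}: a map $h:I^d\to I^d$ has \emph{size} at most $T$ if it is computed by a Boolean circuit with at most $T$ gates of fan-in at most two, counting inputs and outputs. The circuit reads finitely many binary digits of the numbers $(1+y_i)/2$ and writes $h(y)$ in binary. Up to polynomial overhead, this covers every finite-precision network and every algorithm, together with whatever it stored during training. A lower bound on size therefore holds for any sample size and any training procedure.

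\subsection{Approach and Results}

Our first main result is a reduction (Theorem~\ref{thm:reduction}). It applies to every \emph{Lipschitz observation model}: the signal consists of $k$ uniform bits, and there are $O(k)$ conditionally independent discrete observations whose probabilities are bounded below and Lipschitz in the signal. The signal need not be identifiable. Given $\gamma,\eps>0$, we construct $f\in\F_d(L)$, with $d=O(k)$ and $L$ independent of $k$, such that
\[
\begin{array}{c}\riskinv(h,f)\le\frac13-\gamma\\ \text{for some $h$ of size $T$}\end{array}
\quad\Longrightarrow\quad
\begin{array}{c}\text{the posterior can be sampled within total variation $\eps$,}\\ \text{on average, in size $2^{\eps k}(T+T_0)$.}\end{array}
\]
Here $T_0$ is the cost of evaluating the likelihood. Thus, if bi-Lipschitz bijections could always be inverted slightly better than trivially in subexponential size, then none of these models with an efficiently computable likelihood would have an exponentially hard phase.

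Our second main result determines the complexity of the inverse under a hardness assumption. The assumption is that some Boolean map of constant locality and linear output length needs exponential-size circuits to invert on average (Assumption~\ref{asmp:owf}). For any fixed target risk in $(0,1/3)$ and any sufficiently large fixed $L$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following worst-case picture over $\F_d(L)$.
\begin{center}
\begin{tabular}{lcc}
\hline
Target & Observations & Size of the estimator\\
\hline
$f$ & $d^{O(1)}$ & $d^{O(1)}$\\
$f^{-1}$, when $f$ preserves volume & $d^{O(1)}$ & $d^{O(1)}$\\
$f^{-1}$ & $d^{O(1)}$ & $2^{\Theta(d)}$\\
\hline
\end{tabular}
\end{center}
Only the lower bound in the last entry uses the assumption. Under the same assumption, an estimator with a stable and cheaply computable inverse needs exponential size even to fit the forward map (Corollary~\ref{cor:flow}).

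The construction uses two coupling layers. The first writes an observation of the signal, and a sparse hash of the signal, into auxiliary coordinates. The second erases the signal by means of a decoder that is Lipschitz but need not be efficient. No continuous decoder is exact, and its errors leak information about the signal in a way that we cannot compute. We control this leak by erasing with area-preserving maps, so that its cost does not depend on the Lipschitz constant of the decoder.

Several ingredients are classical. Writing a value and then erasing its argument is the device of \citet{klee} for extending homeomorphisms, and of \citet{bennett} for reversible computation. Hashing was used by \citet{il} to reduce the sampling of preimages to inversion. Our masking code combines the Hadamard code, as in \citet{gl}, with a sampler, as in \citet{abnnr}. \citet{applebaum} developed local hashing and local hardcore functions for the regime of exponential hardness. We also use a form of the blowing-up lemma \citep{agk}, and the low-degree estimator of \citet{lmn}. To our knowledge, the realization of these operations by bijections of the cube with dimension-free distortion, and the resulting reduction, are new.

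\subsection{Symbols and Notations}

We write $[k]:=\{1,\dots,k\}$ and $\clip(t):=\min\{1,\max\{0,t\}\}$, applied to vectors coordinatewise. The Hamming distance is $\dH$, so that $\dH(s,s')=\|s-s'\|^2$ on $\{0,1\}^k$. We use Kirszbraun's theorem \citep{kirszbraun}: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. If its values lie in a closed convex set, the extension can be chosen with values in that set, by projection.

\subsection{Organization}

Section~\ref{sec:coupling} introduces the coupling layers. Section~\ref{sec:lower} states the reduction and the lower bound, and describes the hard function. Section~\ref{sec:upper} gives the upper bounds, and Section~\ref{sec:conclusion} concludes. Supporting lemmas and the proofs of the theorems are in the Appendix.

\section{Coupling Representation of Invertible Functions}\label{sec:coupling}

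We use two families of elementary bijections. The first changes the sign of a pair of coordinates continuously. Let $\zeta:\R/8\mathbb Z\to\partial I^2$ parametrize the boundary of the square by arc length, and define
\[
R_t\bigl(r\zeta(\vartheta)\bigr):=r\zeta(\vartheta+4t)\qquad(r\in[0,1],\ t\in\R).
\]
This is an area-preserving relative of the coherent rotation of \citet{okuno}.

\begin{lemma}[Half-turn]\label{lem:turn}
Each $R_t$ is an area-preserving bijection of $I^2$, with $R_t^{-1}=R_{-t}$, $R_0u=u$ and $R_1u=-u$. The map $(t,u)\mapsto R_tu$ is Lipschitz.
\end{lemma}

The second family writes a random symbol into a coordinate. Divide $I$ into $A$ equal intervals, called \emph{cells} and numbered $0,\dots,A-1$. Let $\cell(v)$ be the number of the cell containing $v$. For a positive probability vector $p=(p_0,\dots,p_{A-1})$, let $\Phi_p:I\to I$ be the increasing bijection that maps consecutive intervals of lengths $2p_0,\dots,2p_{A-1}$ affinely onto the cells.

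\begin{lemma}[Quantile map]\label{lem:quantile}
On $\{\min_ap_a\ge\lambda\}\times I$, the maps $(p,v)\mapsto\Phi_p(v)$ and $(p,v)\mapsto\Phi_p^{-1}(v)$ are Lipschitz, with constants depending only on $A$ and $\lambda$. If $V\sim\mathrm{Unif}(I)$, then $\cell(\Phi_pV)$ has law $p$, and $\Phi_pV$ is conditionally uniform on its cell. Moreover,
\[
\PP\bigl(\cell(\Phi_pV)\ne\cell(\Phi_{p'}V)\bigr)\le A\|p-p'\|_1 .
\]
\end{lemma}

\begin{definition}[Coupling layer]
A \emph{coupling layer} leaves one group of coordinates unchanged. It applies maps $R_t$ or $\Phi_p$ to disjoint pairs or single coordinates outside that group. The vector of all the parameters $t$ and $p$ is a function of the unchanged group, called the \emph{conditioner}.
\end{definition}

\begin{proposition}\label{prop:layer}
Suppose that the conditioner is $C$-Lipschitz and that every probability vector it produces has entries at least $\lambda$. Then the layer belongs to $\F_d(L)$ for some $L$ depending only on $C$ and $\lambda$.
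\end{proposition}

These statements are proved in Appendix~\ref{app:lemmas}. A first example explains our choice of inverse risk.

\begin{remark}[Extrapolation]\label{rem:extrapolation}
Let $4$ divide $d$, and write $x=(v,w)$ with $v\in I^{d/2}$ and $w\in(I^2)^{d/4}$. Let $\bar v$ be the mean of the coordinates of $v$, and let $p=(7/8,1/8)$. For $i=0,1$, set
\[
f_i(v,w):=\bigl(\Phi_pv,\ R_{i\clip(8\bar v-1)}w\bigr).
\]
Both maps lie in $\F_d(L)$ for an absolute constant $L$. By Hoeffding's inequality, they agree at $X$ with probability $1-e^{-\Omega(d)}$. However, the preimage of a uniform target has $\bar v$ concentrated at $3/8$, so the two inverses have opposite $w$-components at most targets. Estimating the inverse at uniform targets thus needs exponentially many observations, simply because their preimages are never sampled.
\end{remark}

\section{Lower Bound Analysis}\label{sec:lower}

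\subsection{Computational Lower Bound for the Inverse Risk}

We first define the inference problems to which the reduction applies.

\begin{definition}[Lipschitz observation model]\label{def:model}
Let $\Lambda\ge2$. A \emph{$\Lambda$-model on $k$ bits} consists of a signal $S\sim\mathrm{Unif}\{0,1\}^k$ and an observation $Z\in\{0,\dots,A-1\}^m$, where $A\ge2$ is a power of two and $m\le\Lambda k$. The likelihood is $p(z\mid s)=\prod_{j=1}^mp_j(z_j\mid s)$, and for all arguments,
\[
p_j(a\mid s)\ge\frac1\Lambda,\qquad \sum_{j,a}\bigl(p_j(a\mid s)-p_j(a\mid s')\bigr)^2\le\Lambda\,\dH(s,s').
\]
The likelihood has size at most $T_0$ if a circuit of that size computes $p(z\mid s)$ up to a factor $1\pm1/k$.
\end{definition}

One example is the noisy observation of predicates on a hypergraph of bounded degree, such as the sparse parities studied by \citet{alekhnovich}. Another is the generalized linear model $p_j(\cdot\mid s)=\phi((Gs)_j)$, where the matrix $G$ has bounded operator norm and the link $\phi$ is Lipschitz and bounded below. See \citet{barbier} for conjectured hard phases of generalized linear models.

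\begin{theorem}[Reduction]\label{thm:reduction}
For all $\Lambda\ge2$, $\gamma\in(0,1/3)$ and $\eps>0$, there exist $L$, $K$ and $k_0$ with the following property. Consider any $\Lambda$-model on $k\ge k_0$ bits whose likelihood has size at most $T_0$, and any $d$ with $\lfloor d/K\rfloor=k$. Then there is $f\in\F_d(L)$, a composition of two coupling layers, such that the following holds.

If a map $h$ of size at most $T$ satisfies $\riskinv(h,f)\le\frac13-\gamma$, then there is a randomized circuit of size at most $2^{\eps k}(T+T_0)$ whose output law $Q(\cdot\mid z)$ on input $z$ satisfies
\[
\E\,\bigl\|Q(\cdot\mid Z)-\PP(S\in\cdot\mid Z)\bigr\|_{\mathrm{TV}}\le\eps .
\]
\end{theorem}

See Section~\ref{sec:outline} for the construction and Appendix~\ref{app:lower} for the proof. The theorem involves no hardness assumption. It shows that an exponential circuit lower bound for posterior sampling in any one such family of models, with efficiently computable likelihood, passes to invertible regression. The following general assumption supplies such a family.

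\begin{assumption}[Exponentially hard local one-way function]\label{asmp:owf}
There are constants $\Lambda_0\ge1$, $\alpha\in(0,1)$ and maps $g_k:\{0,1\}^k\to\{0,1\}^{m_k}$ with $m_k\le\Lambda_0k$, in which each output bit depends on at most $\Lambda_0$ input bits, such that the following holds for all large $k$. No circuit of size $2^{\alpha k}$, given $g_k(S)$ for a uniform $S$, finds a preimage with probability at least $0.99$.
\end{assumption}

The standard candidate is the function of \citet{goldreich}. Exponential lower bounds against a class of backtracking algorithms are proved by \citet{cemt}, and assumptions of this type are studied by \citet{applebaum}. We do not require injectivity, regularity or pseudorandomness.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{asmp:owf} holds. For every $\gamma\in(0,1/3)$, there exist $L$ and $c>0$ such that, for all large $d$, some $f\in\F_d(L)$ satisfies
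\[
\riskinv(h,f)>\frac13-\gamma\qquad\text{for every $h$ of size at most }2^{cd}.
\]
\end{theorem}

The bound holds for every realization of a random estimator of that size, and hence for its expected risk. It also restricts invertible estimators of the forward map.

\begin{corollary}\label{cor:flow}
Under Assumption~\ref{asmp:owf}, let $f$ and $c$ be given by Theorem~\ref{thm:lower} with $\gamma=1/6$. Let $\bar f$ be a bijection of $I^d$ whose inverse is $L'$-Lipschitz, and suppose that $\risk(\bar f,f)\le(5L')^{-2}$. Then every $h$ with $\sup_y|h(y)-\bar f^{-1}(y)|_d\le1/5$ has size greater than $2^{cd}$.
\end{corollary}

\begin{proof}
We have $|\bar f^{-1}(f(X))-X|_d\le L'|f(X)-\bar f(X)|_d$. By the triangle inequality in $L^2$, $\riskinv(h,f)\le(2/5)^2<1/6$.
\end{proof}

For fixed $L'$, an unconstrained estimator reaches the same forward risk in polynomial time, by Theorem~\ref{thm:upper}. In contrast, an architecture whose inverse is $L'$-Lipschitz and computable at a cost polynomial in its size must be exponentially large.

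\subsection{Proof Outline: Construction of the Hard Function}\label{sec:outline}

We use a hash $H:\{0,1\}^k\to\{0,1\}^\ell$ and a mask $M:\{0,1\}^k\to\{0,1\}^N$, both Lipschitz. The length $\ell$ is slightly larger than the posterior entropy, so that $(Z,HS)$ determines $S$ approximately and robustly (Lemma~\ref{lem:hash}). Any vector weakly correlated with $((-1)^{M_i(S)})_i$ confines $S$ to a short, computable list (Lemma~\ref{lem:mask}).

We split the coordinates as
\[
u\in(I^2)^k,\qquad v\in I^{m+\ell},\qquad w\in(I^2)^N .
\]
The remaining $O(k)$ coordinates are left unchanged and omitted from the notation. We take $N/k$ so large that $w$ contains almost all the coordinates. The first $m$ coordinates of $v$ are divided into $A$ cells, and the last $\ell$ into two cells.

The signal is the sign pattern of $u$. For a small $\tau>0$, we define it and a Lipschitz version of it by
\[
\sg(u)_i:=\mathbf 1\{u_{i,1}<0\},\qquad \tilde s(u)_i:=\clip\Bigl(\frac12-\frac{u_{i,1}}{2\tau}\Bigr).
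\]
For $j\le m$, let $\theta_j(s):=p_j(\cdot\mid s)$. For $i\le\ell$, let $\theta_{m+i}(s)$ give mass $1-\lambda$ to the bit $(Hs)_i$ and mass $\lambda$ to the other bit, where $\lambda\le1/\Lambda$ is small. By Kirszbraun's theorem, $\theta$ and $M$ have Lipschitz extensions $\tilde\theta$ and $\tilde M$ to $\R^k$. We choose $\tilde\theta$ so that its values are probability vectors with entries at least $\lambda$.

The hard function is $f:=f_2\circ f_1$, where
\begin{equation}\label{eq:layers}
f_1(u,v,w):=\bigl(u,\ \Phi_{\tilde\theta(\tilde s(u))}v,\ R_{\tilde M(\tilde s(u))}w\bigr),\qquad
f_2(u,v,w):=\bigl(R_{D(v)}u,\ v,\ w\bigr).
\end{equation}
The maps act componentwise, and $D$ is a Lipschitz decoder that recovers most bits of $\sg(u)$ from the new value of $v$.

After $f_1$, the cells of $v$ approximately spell $(Z,HS)$, and the signs of $w$ are masked by $M(S)$. After $f_2$, almost all the signs of $u$ are positive. Given $(Z,HS)$, we can therefore imitate $f(X)$, at a cost of $2^{O(\eps k)}$, by drawing uniform points from suitable boxes. An estimator with nontrivial inverse risk must partly undo the mask, and so it reveals a short list containing $S$. Finally, we guess the hash value at random and apply rejection sampling.

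\section{Upper Bound Analysis}\label{sec:upper}

\subsection{Upper Bounds for the Forward and Inverse Risks}

The next result shows that the difficulty above is computational, and that the order $2^{\Theta(d)}$ is correct.

\begin{theorem}\label{thm:upper}
Fix $L\ge1$, $\sigma\ge0$ and $\eps>0$. There is a constant $C$ such that, for all $d\ge2$, the following estimators can be built from at most $d^C$ observations of \eqref{eq:model}.
\begin{enumerate}[(i)]
\item An estimator $\hat f$, trained and evaluated in time $d^C$, with $\risk(\hat f,f)\le\eps$ for all $f\in\F_d(L)$.
\item An estimator $\hat h$, trained and evaluated in time $2^{Cd}$, with $\riskinv(\hat h,f)\le\eps$ for all $f\in\F_d(L)$.
\item An estimator $\hat h_0$, trained and evaluated in time $d^C$, with $\riskinv(\hat h_0,f)\le\eps$ for all volume-preserving $f\in\F_d(L)$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:upper} for the proof.

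\begin{remark}[Need for an assumption]
The estimator $\hat h$ is an exponential-time function of its argument and of polynomially many stored bits. Hence an unconditional superpolynomial lower bound in Theorem~\ref{thm:lower} would prove $\mathsf{EXP}\not\subset\mathsf{P/poly}$, a long-standing conjecture in circuit complexity.
\end{remark}

\subsection{Estimators}\label{sec:estimators}

For $\nu\in\{0,1,2,\dots\}^d$, let $\phi_\nu(x):=\prod_{i:\nu_i>0}\sqrt2\cos(\pi\nu_i(x_i+1)/2)$. These functions form an orthonormal basis for the uniform distribution on $I^d$. The integers $r,q$ and the tolerance $\kappa$ below do not depend on $d$.

\begin{enumerate}[(i)]
\item \textbf{Forward estimator}: we set
\[
\hat f:=\sum_{\|\nu\|^2\le r}\Bigl(\frac1n\sum_{i=1}^nY_i\phi_\nu(X_i)\Bigr)\phi_\nu .
\]

\item \textbf{Inverse estimator}: solving $\hat f(x)\approx y$ is not sufficient, because the solution may be a point at which $\hat f$ is inaccurate. Divide $I^d$ into $q^d$ equal cubes, and let $F(x)$ be the average of $\hat f$ over the cube with center $x$. Join two centers by an edge if
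\[
|F(x)-F(x')|_d\le4\kappa\quad\text{and}\quad|x-x'|_d>6L\kappa .
\]
Find a maximal matching greedily and delete all its endpoints. Let $\hat h(y)$ be a remaining center that minimizes $|F(x)-y|_d$, or $0$ if none remains.

\item \textbf{Volume-preserving case}: let $\hat h_0$ be the coordinatewise projection onto $I^d$ of
\[
\sum_{\|\nu\|^2\le r}e^{\pi^2\sigma^2\|\nu\|^2/8}\Bigl(\frac1n\sum_{i=1}^nX_i\phi_\nu(Y_i)\Bigr)\phi_\nu .
\]
\end{enumerate}

\section{Conclusions and Future Research Directions}\label{sec:conclusion}

At fixed accuracy, a bi-Lipschitz regression function and its inverse both have polynomial sample complexity in the dimension. Computing the inverse, however, is at least as hard as posterior sampling in Lipschitz observation models, up to a factor $2^{\eps k}$. Under Assumption~\ref{asmp:owf}, this gives an exponential gap between the two directions for large fixed $L$.

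Several questions remain.
\begin{enumerate}[(i)]
\item Our constant $L$ is large and depends on $\gamma$. We do not know the smallest inverse risk attainable in polynomial size for a given $L$.
\item The hard function can be approximated to any fixed $L^2$ accuracy in polynomial size, but we do not show that it can be evaluated efficiently to high precision. The reduction is correspondingly non-uniform. It would be interesting to have a uniform version.
\item The factor $2^{\eps k}$ is the reason that we need exponential hardness. A superpolynomial bound from polynomial hardness would seem to require an exact simulation of the decoding errors.
\item The hard function is not smooth. The weakest smoothness condition that restores tractability is unknown to us.
\end{enumerate}

\appendix

\section{Supporting Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:turn}]
In the coordinates $(r,\vartheta)$, the area element is $r\,\mathrm dr\,\mathrm d\vartheta$. The Euclidean distance is comparable to $|r-r'|+\min\{r,r'\}\operatorname{dist}(\vartheta,\vartheta')$. The map $R_t$ translates $\vartheta$ by $4t$, and $\zeta(\vartheta+4)=-\zeta(\vartheta)$. All the claims follow.
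\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
The slopes of $\Phi_p^{-1}$ lie in $[A\lambda,A]$, and $\sup|\Phi_p^{-1}-\Phi_{p'}^{-1}|\le2\|p-p'\|_1$. These two facts give both Lipschitz bounds. The law of $\Phi_pV$ is immediate from the definition. The two cells differ only if $V$ lies between a pair of corresponding breakpoints, and each pair contributes probability at most $\|p-p'\|_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
Square the Lipschitz bounds of Lemmas~\ref{lem:turn} and~\ref{lem:quantile}, noting that $A\le1/\lambda$, and sum over the components. This bounds the Lipschitz constant of the layer. The inverse layer has the same conditioner and uses $R_{-t}$ and $\Phi_p^{-1}$, so the same argument applies to it.
\end{proof}

\begin{lemma}[Lipschitz decoder]\label{lem:decoder}
Let $\delta,\rho\in(0,1)$ and $\mathcal G\subset\{0,1\}^k\times I^{m'}$. Suppose that, for $(s,v),(s',v')\in\mathcal G$,
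\[
\|v-v'\|^2\le\rho k\quad\Longrightarrow\quad\dH(s,s')\le\delta k .
\]
Then there is a $3\sqrt{2/\rho}$-Lipschitz map $D:I^{m'}\to[0,1]^k$ such that, for every $(s,v)\in\mathcal G$, we have $D(v)_i=s_i$ for all but at most $54\delta k$ indices $i$.
\end{lemma}

\begin{proof}
Since $\|s-s'\|^2\le k$, all pairs in $\mathcal G$ satisfy $\|s-s'\|^2\le\delta k+\|v-v'\|^2/\rho$. Take a maximal subset of $\mathcal G$ in which distinct elements have $\|v-v'\|^2>\delta\rho k$. On this subset, the map $v\mapsto s$ is $\sqrt{2/\rho}$-Lipschitz. Let $D_0$ be a Kirszbraun extension.

By maximality, each $(s,v)\in\mathcal G$ has an element $(s',v')$ of the subset with $\|v-v'\|^2\le\delta\rho k$. Hence
\[
\|D_0(v)-s\|\le\|D_0(v)-D_0(v')\|+\|s'-s\|\le\sqrt{2\delta k}+\sqrt{\delta k}\le\sqrt{6\delta k}.
\]
At most $54\delta k$ coordinates of $D_0(v)-s$ exceed $1/3$ in absolute value, so $D:=\clip(3D_0-1)$ has the required properties.
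\end{proof}

\begin{lemma}[Concentration]\label{lem:concentration}
In a $\Lambda$-model, let $\varphi(s,z)$ be $1$-Lipschitz for the metric
\[
\Delta\bigl((s,z),(s',z')\bigr):=\sqrt{k\,\dH(s,s')}+\dH(z,z').
\]
Then $\E|\varphi(S,Z)-\mu|\le Ck^{3/4}$ for some number $\mu$, where $C$ depends only on $\Lambda$. In particular, if $\PP((S,Z)\in\mathcal E)\ge\beta>0$, then $\E\,\Delta((S,Z),\mathcal E)\le2Ck^{3/4}/\beta$.
\end{lemma}

\begin{proof}
Let $\psi(s):=\E[\varphi(S,Z)\mid S=s]$. The Efron--Stein inequality gives $\operatorname{Var}(\varphi\mid S)\le m$, so $\E|\varphi-\psi(S)|\le\sqrt m$. Coupling the observations coordinatewise and using the Cauchy--Schwarz inequality, with $A\le\Lambda$, we obtain
\[
|\psi(s)-\psi(s')|\le\sqrt{k\,\dH(s,s')}+\sum_{j,a}|p_j(a\mid s)-p_j(a\mid s')|\le C'\sqrt{k\,\dH(s,s')} .
\]
Let $\mu$ be a median of $\psi(S)$. The Hamming distance from $S$ to $\{\psi\le\mu\}$ has variance at most $k$ and vanishes with probability at least $1/2$. Its mean is therefore at most $\sqrt{2k}$. By Jensen's inequality, $\E(\psi(S)-\mu)_+\le2C'k^{3/4}$. The negative part is bounded in the same way, which proves the first claim.

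For the second claim, take $\varphi=\Delta(\cdot,\mathcal E)$. It vanishes with probability at least $\beta$, so $|\mu|\le Ck^{3/4}/\beta$.
\end{proof}

\begin{lemma}[Mask]\label{lem:mask}
Let $\gamma_1,\eps\in(0,1)$ and $K_0>0$. There are constants $K_1\ge K_0$ and $C$ such that, for all large $k$, there is a map $M:\{0,1\}^k\to\{0,1\}^N$, with $N=K_1k+O(1)$, having the following properties.
\begin{enumerate}[(i)]
\item $\dH(M(s),M(s'))\le C\,\dH(s,s')$ for all $s,s'$.
\item Each $c\in[-1,1]^N$ determines a list $\mathcal M(c)$ of at most $2^{2\eps k}$ strings that contains every $s$ with $N^{-1}\sum_ic_i(-1)^{M_i(s)}\ge\gamma_1$.
\item If the entries of $c$ have a bounded number of binary digits, then a circuit of size $2^{2\eps k}k^{O(1)}$ computes the list.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta:=8/(\eps\gamma_1)$. Let $B\ge2\beta$ be a large integer, and put $J:=\lceil\beta k/B\rceil\le k$. Draw $J$ tuples, each consisting of $B$ independent uniform indices in $[k]$.

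A fixed family of at least $\gamma_1J/2$ tuples misses a fixed set of at least $\eps k/2$ indices with probability at most $e^{-\eps\gamma_1\beta k/4}=e^{-2k}$. There are at most $4^k$ choices of the family and the set. We can therefore fix the tuples so that every such family covers all but at most $\eps k/2$ indices.

Call an index \emph{heavy} if it occurs more than $4\beta/\eps$ times. Since $JB\le2\beta k$, at most $\eps k/2$ indices are heavy. Let $s^{(j)}\in\{0,1\}^B$ consist of the bits of $s$ selected by tuple $j$, with the heavy ones replaced by zero. Define
\[
M(s):=\bigl(\langle a,s^{(j)}\rangle\bmod2\bigr)_{j\in[J],\,a\in\{0,1\}^B}.
\]
Then $N=2^BJ$, so $K_1=2^B\beta/B$, which exceeds $K_0$ for large $B$. Property (i) holds with $C=2^{B+2}\beta/\eps$.

Given $c$, define $\hat c_j(b):=2^{-B}\sum_ac_{j,a}(-1)^{\langle a,b\rangle}$ for $b\in\{0,1\}^B$. By Parseval's identity, at most $4/\gamma_1^2$ strings $b$ have $\hat c_j(b)\ge\gamma_1/2$. For each $j$, either choose one of these strings or skip $j$. The number of choices is at most $(1+4/\gamma_1^2)^J\le2^{\eps k}$ for large $B$. Read each choice as an assignment to the non-heavy indices of the chosen tuples. If it is consistent and leaves at most $\eps k$ bits unassigned, put all its completions in $\mathcal M(c)$. This gives the stated length and circuit size.

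If $s$ satisfies the inequality in (ii), then the average over $j$ of $\hat c_j(s^{(j)})$ is at least $\gamma_1$. Each term is at most one, so at least $\gamma_1J/2$ terms are at least $\gamma_1/2$. Choosing $s^{(j)}$ for these tuples assigns all but at most $\eps k$ bits correctly. Hence $s\in\mathcal M(c)$.
\end{proof}

\section{Proofs for Lower Bound Analysis}\label{app:lower}

\subsection{Preliminaries}

In the proof of Theorem~\ref{thm:reduction}, we may assume that $\eps\le1/20$. We will obtain a circuit of size $2^{O(\eps k)}(T+T_0)$, with an absolute constant in the exponent, and total variation error $o(1)$. The theorem follows by decreasing $\eps$. Throughout, $k$ is large, and $o(1)$ is uniform over the $\Lambda$-models.

Choose $\delta\in(0,1)$, depending only on $\Lambda$ and $\eps$, so that
\begin{equation}\label{eq:ball}
\begin{array}{c}
\text{in any product of at most $(\Lambda+2)k$ alphabets of size at most $\Lambda$,}\\
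\text{a Hamming ball of radius $54\delta k$ has at most $2^{\eps k}$ points.}
\end{array}
\end{equation}

Write $p(z):=\PP(Z=z)$. Changing one symbol of $z$ changes $p(z\mid s)$, and hence $p(z)$, by a factor of at most $\Lambda$. Also,
\[
|\ln p(z\mid s)-\ln p(z\mid s')|\le\Lambda\sum_j|p_j(z_j\mid s)-p_j(z_j\mid s')|\le\Lambda^2\sqrt{k\,\dH(s,s')} .
\]
By Lemma~\ref{lem:concentration}, there are integers $a_0,b_0$ such that the set
\[
\mathcal T:=\bigl\{(s,z):\ |\log_2p(z\mid s)+a_0|\le\eps k,\ \ |\log_2p(z)+b_0|\le\eps k\bigr\}
\]
has probability $1-o(1)$. Put $\ell_0:=k+a_0-b_0$. By Bayes' formula,
\begin{equation}\label{eq:flat}
2^{-\ell_0-2\eps k}\le p(s\mid z)\le2^{-\ell_0+2\eps k}\qquad((s,z)\in\mathcal T),
\end{equation}
where $p(s\mid z)$ is the posterior probability. With probability at least $1-2^{-\eps k}$, we have $2^{-k-\eps k}\le p(S\mid Z)\le1$. Comparing this with \eqref{eq:flat} gives $-2\eps k\le\ell_0\le k+3\eps k$. We set
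\[
\ell:=\lceil\ell_0+6\eps k\rceil\in[4\eps k,\,2k].
\]

\begin{lemma}[Hash]\label{lem:hash}
There are a constant $t=t(\Lambda,\eps)$, a linear map $H:\mathbb F_2^k\to\mathbb F_2^\ell$ and a set $\mathcal G_0\subset\mathcal T$ of probability $1-o(1)$ with the following properties.
\begin{enumerate}[(i)]
\item $\dH(Hs,Hs')\le t\,\dH(s,s')$ for all $s,s'$.
\item If $(s,z),(s',z')\in\mathcal G_0$ and $\dH((z,Hs),(z',Hs'))\le4\delta k$, then $\dH(s,s')\le\delta k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let each column of $H$ be an independent sum of $t$ independent, uniformly chosen standard basis vectors. Then (i) holds.

Suppose that $e\in\mathbb F_2^k$ has weight $|e|>\delta k$. Then $He$ is a sum of $t|e|$ independent basis vectors. By Fourier inversion and $\ell\le2k$, for every $\eta\in\mathbb F_2^\ell$,
\[
\PP(He=\eta)\le2^{-\ell}\sum_{j=0}^\ell\binom\ell j\Bigl|1-\frac{2j}\ell\Bigr|^{t|e|}
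\le2^{1-\ell}\sum_{j\le\ell/2}\binom\ell j\exp(-jt\delta)
\le2^{1-\ell}\bigl(1+\exp(-t\delta)\bigr)^{2k}.
\]
Choose $t$ so that the right-hand side is at most $2^{-\ell+\eps k}$ for large $k$.

Fix $(s,z)\in\mathcal T$. Call $s'$ a \emph{competitor} if $\dH(s,s')>\delta k$ and $(s',z')\in\mathcal T$ for some $z'$ with $\dH(z,z')\le4\delta k$. By \eqref{eq:ball} and \eqref{eq:flat}, there are at most $2^{\ell_0+3\eps k}$ competitors. Each satisfies $\dH(Hs,Hs')\le4\delta k$ with probability at most $2^{-\ell+2\eps k}$. The probability that some competitor does so is therefore at most $2^{-\eps k}$.

By averaging over $(S,Z)$, we can fix $H$ so that the pairs having such a competitor have probability at most $2^{-\eps k}$. Removing them from $\mathcal T$ gives $\mathcal G_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

Take $H$ from Lemma~\ref{lem:hash}. Take $M$ from Lemma~\ref{lem:mask}, with $\gamma_1=\gamma/10$ and $K_0=2(\Lambda+7)/\gamma$. Put $K:=\lceil2K_1+\Lambda+5\rceil$. If $\lfloor d/K\rfloor=k$, then
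\begin{equation}\label{eq:dimension}
2k+m+\ell\le d-2N\le(\Lambda+7)k\le\gamma d/4 ,
\end{equation}
so the coordinates can be split as in Section~\ref{sec:outline}.

Set $\lambda:=\min\{1/\Lambda,\ \delta\gamma/1000\}$. The constant $\tau$ is chosen last. Below, $C$ denotes constants that may depend on $\Lambda$, $\gamma$ and $\eps$, but not on $\tau$ or $k$. In particular, $\tilde\theta$ and $\tilde M$ are $C$-Lipschitz.

\paragraph{Step 1: The first layer.}
Write $X=(U,V,W)$ and $f_1(X)=(U,V',W')$. Define
\[
S:=\sg(U),\qquad \Xi:=\cell(V'),\qquad Z_j:=\cell\bigl(\Phi_{\theta_j(S)}V_j\bigr)\quad(j\le m).
\]
By Lemma~\ref{lem:quantile}, the pair $(S,Z)$ has exactly the law of the given model. Since $\tilde s(U)_i=S_i$ whenever $|U_{i,1}|\ge\tau$, we have $\E\|\tilde s(U)-S\|^2\le\tau k$. Hence
\begin{equation}\label{eq:soft}
\E\|\tilde\theta(\tilde s(U))-\theta(S)\|^2+\E\|\tilde M(\tilde s(U))-M(S)\|^2\le C\tau k .
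\end{equation}

Let $P(\xi\mid u)$ and $P(\xi\mid s)$ be the conditional laws of $\Xi$ given $U$ and given $S$, and put $\Gamma:=P(\Xi\mid U)/P(\Xi\mid S)$. Let $\mathcal B$ be the event that the following four conditions hold.
\begin{enumerate}[(a)]
\item $(S,Z)\in\mathcal G_0$.
\item $\dH(\Xi,(Z,HS))\le\delta k$.
\item At most $\delta k$ coordinates of $V'$ are within $\tau$ of an endpoint of a cell.
\item $\Gamma\le2^{\eps k}$.
\end{enumerate}

Condition (a) fails with probability $o(1)$. By Lemma~\ref{lem:quantile}, \eqref{eq:soft} and the Cauchy--Schwarz inequality, the distance in (b) has mean at most $\lambda\ell+C\sqrt\tau\,k$. Thus (b) fails with probability at most $\gamma/500+C\sqrt\tau$. Each coordinate of $V'$ has density at most $A$, so (c) fails with probability at most $C\tau$.

For (d), note that $\E\ln\Gamma$ can only increase if we replace $P(\cdot\mid S)$ by another kernel depending on $S$. We use the product of the laws $\theta_j(S)$, and bound the Kullback--Leibler divergence by the $\chi^2$-divergence:
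\[
\E\ln\Gamma\le\E\sum_j\mathrm{KL}\bigl(\tilde\theta_j(\tilde s(U))\,\big\|\,\theta_j(S)\bigr)
\le\lambda^{-1}\E\|\tilde\theta(\tilde s(U))-\theta(S)\|^2\le C\tau k .
\]
Also $\E(\ln\Gamma)_-\le\E\,\Gamma^{-1}=1$. By Markov's inequality, (d) fails with probability at most $C\tau+o(1)$. For a sufficiently small constant $\tau$, we conclude that
\begin{equation}\label{eq:B}
\PP(\mathcal B)\ge1-\gamma/20 .
\end{equation}

\paragraph{Step 2: The second layer.}
Let $\mathcal G$ be the set of pairs $(s,v)$ such that $v$ satisfies (c) and there is $z$ with $(s,z)\in\mathcal G_0$ and $\dH(\cell(v),(z,Hs))\le\delta k$.

Suppose that $(s,v),(s',v')\in\mathcal G$ and $\|v-v'\|^2\le\tau^2\delta k$. The cells of $v$ and $v'$ can differ only where $v$ is within $\tau$ of an endpoint, or where the two coordinates differ by more than $\tau$. Therefore $\dH(\cell(v),\cell(v'))\le2\delta k$. Lemma~\ref{lem:hash}(ii) then gives $\dH(s,s')\le\delta k$.

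We apply Lemma~\ref{lem:decoder} with $\rho=\tau^2\delta$, and use the resulting $D$ in \eqref{eq:layers}. By Proposition~\ref{prop:layer}, $f=f_2\circ f_1$ belongs to $\F_d(L)$ for some $L=L(\Lambda,\gamma,\eps)$. This function does not depend on $h$.

Write $f(X)=(U',V',W')$. On $\mathcal B$, we have $(S,V')\in\mathcal G$. Whenever $D(V')_i=S_i$, the point $U'_i=(-1)^{S_i}U_i$ has a nonnegative first coordinate. Hence
\begin{equation}\label{eq:erased}
\sg(U')\in\mathcal O:=\{e\in\{0,1\}^k:\ |e|\le54\delta k\}\qquad\text{on }\mathcal B .
\end{equation}
By \eqref{eq:ball}, $|\mathcal O|\le2^{\eps k}$.

\paragraph{Step 3: A nontrivial inverse gives a list.}
Suppose that $h$ has size at most $T$ and $\riskinv(h,f)\le\frac13-\gamma$. Expanding the square and using $\E\|X\|^2=d/3$, we get $\E\langle h(f(X)),X\rangle\ge\gamma d/2$. Let $h_i(y)\in I^2$ be the part of $h(y)$ in the position of $w_i$. Every other coordinate contributes at most one to the inner product, so \eqref{eq:dimension} gives
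\[
\E\sum_{i=1}^N\langle h_i(f(X)),W_i\rangle\ge\gamma d/4\ge\gamma N/2 .
\]

For $y=(u,v,w)$, let $c_i(y)\in[-1,1]$ approximate $\frac12\langle h_i(y),w_i\rangle$ within $\gamma/100$, using a bounded number of digits of $h_i(y)$ and $w_i$. By Lemma~\ref{lem:turn} and \eqref{eq:soft},
\[
\frac1N\,\E\sum_i\bigl\|(-1)^{M_i(S)}W_i'-W_i\bigr\|\le C\sqrt\tau .
\]
We require $\tau$ also to be so small that the random variable
\[
\Theta:=\frac1N\sum_ic_i(f(X))\,(-1)^{M_i(S)}
\]
satisfies $\E\Theta\ge\gamma/4-\gamma/100-C\sqrt\tau\ge\gamma/5$. This requirement does not involve $h$.

Since $\Theta\le1$, we have $\PP(\Theta\ge\gamma/10)\ge\gamma/10$. By Lemma~\ref{lem:mask}(ii) and \eqref{eq:B}, the event
\[
\mathcal A:=\mathcal B\cap\{S\in\mathcal M(c(f(X)))\}
\]
has probability at least $\gamma/20$.

\paragraph{Step 4: Simulation without the decoder.}
For a sign pattern $e$ and a cell pattern $\xi$, let
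\[
\bx(e,\xi):=\{(u,v,w)\in I^d:\ \sg(u)=e,\ \cell(v)=\xi\}.
\]
These are dyadic boxes, all of the same volume $v_0$. Define
\[
\chi(s,\xi):=\frac1{v_0}\sum_{e\in\mathcal O}\vol\{y\in\bx(e,\xi):\ s\in\mathcal M(c(y))\}.
\]

Given $U$, the vector $W'$ is uniform and independent of $V'$, and $V'$ is uniform given its cells. Consequently, given $(S,\Xi)=(s,\xi)$, the point $f_1(X)$ has density $P(\xi\mid u)/P(\xi\mid s)$ with respect to the uniform distribution on $\bx(s,\xi)$. On $\mathcal B$, this density is at most $2^{\eps k}$. The map $f_2$ leaves $v$ unchanged, and it preserves volume by Lemma~\ref{lem:turn} and Fubini's theorem. Together with \eqref{eq:erased}, these facts give
\[
\PP(\mathcal A\mid S=s,\ \Xi=\xi)\le2^{\eps k}\chi(s,\xi).
\]
The Lipschitz constant of $D$ does not enter this bound. It follows that
\begin{equation}\label{eq:chi}
\PP\bigl(\mathcal A\cap\{\chi(S,\Xi)\ge2^{-2\eps k}\}\bigr)\ge\gamma/20-2^{-\eps k}\ge\gamma/30 .
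\end{equation}

For $\omega\in(0,1)^d$, let $y(e,\xi,\omega)$ be the point at relative position $\omega$ in $\bx(e,\xi)$. If $\chi(s,\xi)\ge2^{-2\eps k}$, then for some $e\in\mathcal O$, a uniform $\omega$ satisfies $s\in\mathcal M(c(y(e,\xi,\omega)))$ with probability at least $2^{-3\eps k}$. Draw a set $\Omega$ of $\lceil2^{4\eps k}\rceil$ independent uniform positions. For a given pair $(s,\xi)$, all of them fail with probability at most $\exp(-2^{\eps k})$. There are only $2^{Ck}$ pairs, so we can fix $\Omega$ such that
\[
\mathcal L_0(\xi):=\bigcup_{e\in\mathcal O}\bigcup_{\omega\in\Omega}\mathcal M\bigl(c(y(e,\xi,\omega))\bigr)
\]
contains $s$ whenever $\chi(s,\xi)\ge2^{-2\eps k}$.

The leading digits of $y(e,\xi,\omega)$ are read off from $(e,\xi)$, and the later digits are those of $\omega$. We hard-wire the digits of $\omega$ that are actually used. Thus $\mathcal L_0$ is computed by a Boolean circuit of size $2^{O(\eps k)}T$.

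\paragraph{Step 5: Amplification.}
Let $\mathcal E$ be the set of pairs $(s,z)$ for which some $\xi$ satisfies $\dH(\xi,(z,Hs))\le\delta k$ and $s\in\mathcal L_0(\xi)$. By (b) and \eqref{eq:chi}, $\PP((S,Z)\in\mathcal E)\ge\gamma/30$.

We apply Lemma~\ref{lem:concentration} and Markov's inequality, noting that $\dH(s,s')\le\sqrt{k\,\dH(s,s')}$. With probability $1-o(1)$, there is $(s,z)\in\mathcal E$ such that
\[
\dH(S,s)+\dH(Z,z)\le\delta k/t .
\]
In that case, Lemma~\ref{lem:hash}(i) gives $\dH((Z,HS),(z,Hs))\le\delta k$.

Let $\mathcal L(z,\eta)$ consist of all strings within distance $\delta k$ of a member of some $\mathcal L_0(\xi)$ with $\dH(\xi,(z,\eta))\le2\delta k$. We have shown that
\begin{equation}\label{eq:list}
\PP\bigl(S\in\mathcal L(Z,HS)\bigr)=1-o(1).
\end{equation}
By \eqref{eq:ball}, the list has at most $2^{9\eps k+1}$ entries. We replace repeated entries by blanks, and pad the list with blanks to a fixed length $N_0\le2^{10\eps k}$ that is a power of two. The list is still computed in size $2^{O(\eps k)}T$.

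\paragraph{Step 6: Rejection sampling.}
Let $\tilde p(z\mid s)$ be the computed likelihood, and put $\pi(s,z):=2^{a_0-\lceil\eps k\rceil-1}\tilde p(z\mid s)$. Given $z$, one trial draws a uniform $\eta\in\{0,1\}^\ell$ and a uniform entry $s$ of $\mathcal L(z,\eta)$. It rejects if the entry is blank, if $Hs\ne\eta$, or if $\pi(s,z)>1$. Otherwise it accepts $s$ with probability $\pi(s,z)$.

Define
\[
\mathcal C_z:=\{s:\ s\in\mathcal L(z,Hs),\ \pi(s,z)\le1\}.
\]
One trial outputs $s$ with probability $2^{-\ell}N_0^{-1}\pi(s,z)\mathbf 1\{s\in\mathcal C_z\}$. Conditional on acceptance, the output law is therefore within total variation distance $\PP(S\notin\mathcal C_z\mid Z=z)+O(1/k)$ of the posterior. On $\mathcal T$ we have $\pi\le1$, so \eqref{eq:list} gives $\PP(S\notin\mathcal C_Z)=o(1)$.

It remains to bound the number of trials. With probability $1-o(1)$, the observation $z$ satisfies both $p(z)\ge2^{-b_0-\eps k}$ and $\PP(S\in\mathcal C_z\mid Z=z)\ge1/2$. For such $z$, the acceptance probability is at least
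\[
2^{-\ell}N_0^{-1}\,2^{a_0-\eps k-3}\sum_{s\in\mathcal C_z}p(z\mid s)
\ge2^{-\ell}N_0^{-1}\,2^{a_0-\eps k-4+k}p(z)
\ge2^{\ell_0-\ell-12\eps k-4}\ge2^{-19\eps k}.
\]
We run $\lceil2^{20\eps k}\rceil$ trials and return the first accepted string, or the zero string if all trials reject. The expected total variation error is $o(1)$, and the size is $2^{O(\eps k)}(T+T_0)$.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: Reduction to bounded input degree.}
At most $\alpha k/4$ inputs of $g_k$ are read by more than $4\Lambda_0^2/\alpha$ outputs. For each assignment to these inputs, consider the function on $\{0,1\}^k$ that overwrites them with the assignment and then applies $g_k$.

Suppose that each of these functions could be inverted with probability at least $0.99$ in size $2^{\alpha k/2}$. We could run all the inverters, insert the corresponding assignments, and test the results. This would invert $g_k$ with probability at least $0.99$ in size $2^{\alpha k}$, contrary to Assumption~\ref{asmp:owf}. Hence one of these functions, say $g$, has no such inverter. It satisfies
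\[
\dH(g(s),g(s'))\le(4\Lambda_0^2/\alpha)\,\dH(s,s').
\]

\paragraph{Step 2: The observation model.}
Put $\eps:=\alpha/20$. Choose a small dyadic constant $\lambda_0>0$ such that Hamming balls of radius $2\lambda_0\Lambda_0k$ in $\{0,1\}^{m_k}$ have at most $2^{\eps k}$ points. Let $Z$ be obtained from $G:=g(S)$ by flipping each bit independently with probability $\lambda_0$. This is a $\Lambda$-model with $\Lambda$ independent of $k$, and its likelihood has polynomial size.

Take $L$ and $K$ from Theorem~\ref{thm:reduction}. For a large $d$, put $k=\lfloor d/K\rfloor$, and let $f$ be the function provided by that theorem. Suppose that some $h$ of size at most $2^{\eps k}$ has $\riskinv(h,f)\le\frac13-\gamma$. The proof above gives a sampler $Q$ of size at most $2^{3\eps k}$ with expected total variation error $o(1)$.

\paragraph{Step 3: Inversion.}
Let $P_z$ and $Q_z$ be the images under $g$ of the posterior and of $Q(\cdot\mid z)$. With probability $1-o(1)$, the string $G$ lies within distance $2\lambda_0\Lambda_0k$ of $Z$. Since this ball has at most $2^{\eps k}$ points,
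\[
\PP\bigl(P_Z(G)<2^{-2\eps k}\bigr)\le2^{-\eps k}+o(1).
\]
Moreover,
\[
\PP\bigl(Q_Z(G)<\tfrac12P_Z(G)\bigr)\le2\,\E\|P_Z-Q_Z\|_{\mathrm{TV}}=o(1).
\]

Given $G$, we generate $Z$, draw $\lceil2^{3\eps k}\rceil$ samples from $Q(\cdot\mid Z)$, and test whether any of them is a preimage of $G$. By the last two displays, this succeeds with probability $1-o(1)$. Fixing the best random bits gives a deterministic inverter of size at most $2^{7\eps k}<2^{\alpha k/2}$. This contradicts Step 1, so the theorem holds with $c=\eps/(2K)$.
\qed

\section{Proofs for Upper Bound Analysis}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We analyze the estimators of Section~\ref{sec:estimators}. All sums can be computed with $O(\log d)$ digits after the binary point, with an error of $d^{-C'}$ for any fixed $C'$. We absorb this error in the bounds below.

\textbf{(i)} Let $f_\nu:=\E[f(X)\phi_\nu(X)]$. Integrating by parts against the corresponding sine functions, which vanish at the endpoints, and applying Bessel's inequality gives
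\[
\frac{\pi^2}4\sum_\nu\|\nu\|^2\|f_\nu\|^2\le\sum_{i=1}^d\E\|\partial_if(X)\|^2\le L^2d .
\]
The terms with $\|\nu\|^2>r$ therefore contribute at most $L^2/r$ to the risk. There are at most $(d+1)^r$ other terms. Each estimated coefficient is unbiased, and $\E|Y_1\phi_\nu(X_1)|_d^2\le1+\sigma^2$. Hence
\[
\risk(\hat f,f)\le\frac{L^2}r+\frac{(1+\sigma^2)(d+1)^r}n .
\]
A constant $r$ and a polynomial $n$ make this smaller than any prescribed constant.

\textbf{(ii)} Fix a small $\kappa\in(0,1)$. By Jensen's inequality,
\[
\E\Bigl[q^{-d}\sum_x|F(x)-f(x)|_d^2\Bigr]\le2\,\risk(\hat f,f)+\frac{2L^2}{q^2},
\]
where the sum is over the centers. Using (i), choose $r$, $n$ and $q\ge2L/\kappa$ so that this expectation, after rounding $F$, is at most $\kappa^3$. Call a center \emph{bad} if $|F(x)-f(x)|_d>\kappa$. The expected fraction of bad centers is at most $\kappa$.

If neither $x$ nor $x'$ is bad and $|F(x)-F(x')|_d\le4\kappa$, then $|x-x'|_d\le6L\kappa$. Thus every edge has a bad endpoint. The number of deleted centers is consequently at most twice the number of bad centers. By maximality of the matching, no edge joins two remaining centers.

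Let $x$ be the center of the cube containing $X$. With probability at least $1-3\kappa$, it is neither bad nor deleted. Let $y$ be $f(X)$ rounded with error at most $\kappa/2$. On that event,
\[
|F(x)-y|_d\le\kappa+L/q+\kappa/2\le2\kappa .
\]
It follows that $|F(\hat h(y))-F(x)|_d\le4\kappa$. Since these two centers are not joined by an edge, $|\hat h(y)-x|_d\le6L\kappa$. The squared error is always at most $4$, so
\[
\riskinv(\hat h,f)\le(7L\kappa)^2+12\kappa .
\]
This is at most $\eps$ for small $\kappa$. The running time is $q^{2d}d^{O(1)}$.

\textbf{(iii)} If $f$ preserves volume, then $f(X)$ is uniform. The coefficient of $f^{-1}$ at $\phi_\nu$ is therefore $\E[X\phi_\nu(f(X))]$. Gaussian convolution gives
\[
\E[\phi_\nu(Y_1)\mid X_1]=e^{-\pi^2\sigma^2\|\nu\|^2/8}\phi_\nu(f(X_1)),
\]
so the estimated coefficients are unbiased. We apply the truncation bound of (i) to the $L$-Lipschitz map $f^{-1}$, and use $\phi_\nu^2\le2^r$ for $\|\nu\|^2\le r$. Projection onto $I^d$ does not increase the error, so
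\[
\riskinv(\hat h_0,f)\le\frac{L^2}r+\frac{2^re^{\pi^2\sigma^2r/4}(d+1)^r}n .
\]
Again a constant $r$ and a polynomial $n$ suffice.
\end{proof}

\end{document}
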